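# Equivalence Classes of Bayesian-Network Structures for Arbitrary Families of Local Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Search over equivalence classes of Bayesian-network structures presupposes that structures with the same independence constraints represent the same distributions. This holds for unrestricted tables and for linear regressions with normal errors. It fails for several other families, each of which has needed its own analysis. In this paper, we characterize equivalence without choosing a family. For any nested specification of positive, continuous local distributions, we show that equivalent structures are connected by single edge reversals that preserve the model. When all variables share a family, the entire equivalence relation is determined by one threshold on the number of parents. For closed analytic families, equivalence is all or nothing: two models of the same dimension either coincide or meet in a set of measure zero. Finally, we show that in a regular family for real-valued variables, the threshold is at most one unless the two-parent distributions are linear Gaussian after a fixed change of variable. For variables with countably infinitely many states there is no exception. In every closed regular family for such variables, apart from the Gaussian exception, almost every distribution therefore determines its structure up to the choice of root in certain trees.

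## 1. Introduction

An algorithm that learns a Bayesian network from data can at best identify the set of structures that the data cannot tell apart. Chickering (2002) argues that these sets should be the states of the search, and shows how to represent and traverse them efficiently. He also points out a limit of the approach. In practice each local distribution is drawn from a family that depends on the variable and its parents, and the family can impose constraints other than independence. He assumes that it does not, and names two cases in which the assumption is satisfied: the multinomial and the Gaussian.

Many families in common use, such as logistic, Poisson and nonlinear regressions, belong to neither case. For such a family one would like to know what the equivalence classes are, and whether a typical distribution determines its class. These questions have been answered for particular functional forms. We answer them with no assumption about functional form.

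There are four main results.

1. For any nested choice of families, equivalence is generated by single edge reversals, each of which can be tested locally (Theorem 5).
2. For closed analytic families, almost every distribution determines its equivalence class (Theorem 6).
3. If the variables share a family, there is a threshold $k$ such that the classes are obtained from the usual ones by fixing every parent set with more than $k$ members (Theorem 7).
4. For a regular family on an infinite state space, $k\le1$ unless the family is Gaussian for two parents (Theorem 9).

The last result is the hardest. It says that the ability to reverse one edge of one triangle, even for weak dependencies only, forces normality. Together, the results give what is to our knowledge the first identifiability theorem whose hypotheses concern only the regularity of the family.

The paper is organized as follows. In Section 2, we give definitions and discuss previous work. In Section 3, we treat families that may differ from one variable to another. In Section 4, we describe the classes for a shared family. In Section 5, we bound the threshold and derive the identifiability theorem. Section 6 is a discussion, and the proofs are in the appendix.

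## 2. Background

In this section, we introduce our notation and describe the closest earlier results.

### 2.1 Bayesian Networks with Restricted Local Distributions

We write $\Pi_x$ for the parents of node $x$ in a directed acyclic graph (DAG) $\mathcal G$, and $\mathcal G[A]$ for the subgraph induced by a set of nodes $A$. Two DAGs are *Markov equivalent* if they imply the same independence constraints. A *v-structure* is a configuration $x\to y\leftarrow z$ with $x$ and $z$ not adjacent. An edge $x\to y$ is *covered* if $\Pi_y=\Pi_x\cup\{x\}$.

**Theorem 1 (Verma and Pearl, 1990)** *Markov equivalence holds exactly when two DAGs agree in their adjacencies and their v-structures.*

**Lemma 2 (Chickering, 1995)** *Reversing one edge of a DAG produces a Markov equivalent DAG exactly when that edge is covered.*

Each variable takes values either in a countable set, with counting measure, or in an open interval, with Lebesgue measure.

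**Definition 3** *A* specification *assigns to each variable $x$ and each finite set $\Pi$ of other variables a non-empty family $F(x|\Pi)$ of strictly positive, continuous conditional densities, such that:*

- *(N1) If $\Pi\subset\Pi'$, a conditional density that depends only on the parents in $\Pi$ belongs to $F(x|\Pi')$ if and only if it belongs to $F(x|\Pi)$.*
- *(N2) For each variable $z\ne x$, some member of $F(x|z)$ depends on $z$.*

These conditions say that an edge can be switched off and that it can be switched on. The *model* $M(\mathcal G)$ is the set of joint distributions $\prod_x f_x$ with $f_x\in F(x|\Pi_x)$. We call two DAGs *equivalent*, and write $\mathcal G\equiv\mathcal G'$, if $M(\mathcal G)=M(\mathcal G')$. For unrestricted positive tables over binary variables, this relation is Markov equivalence.

A specification is *homogeneous* if it applies to any number of variables with a common state space, and $F(x|\Pi)$ is a family $F_j$ that depends only on $j=|\Pi|$ and is closed under permuting the parents.

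### 2.2 Parametric Specifications

For a parametric family $f_\theta(x|z)$, where $z$ lists the values of the parents, the *scores* are the functions $\partial\log f_\theta/\partial\theta_i$.

**Definition 4** *A specification is* analytic *if each of its families has the form $\{f_\theta:\theta\in\Theta\}$, with $\Theta$ a connected open subset of a Euclidean space, and:*

- *(A1) $f_\theta(x|z)$ is real-analytic in $\theta$ for each $(x,z)$. For each $\theta$, the scores are continuously differentiable in their real-valued arguments, and no non-trivial linear combination of them is a function of $z$ alone.*
- *(A2) If $f_{\theta_m}\to f_\theta$ almost everywhere, then $\theta_m\to\theta$.*

*It is* closed *if, whenever $f_{\theta_m}$ converges almost everywhere to a conditional density that is almost everywhere positive, a subsequence of $\theta_m$ converges in $\Theta$.*

Logistic regression and Poisson regression are closed and analytic. So is regression on finitely many smooth basis functions with normal or logistic errors.

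We write $\Theta_{\mathcal G}$ for the product of the parameter spaces of the nodes of $\mathcal G$, $d(\mathcal G)$ for its dimension, and $p_\theta$ for the joint density. Fix a member of $F(x|\emptyset)$ for each $x$, the same for all variables in the homogeneous case, and let $\pi$ be their product. By (N1), $\pi$ lies in every model. We denote its parameter by $\theta_0$.

For an analytic specification, two DAGs are *locally equivalent*, written $\mathcal G\simeq\mathcal G'$, if their models coincide within some total-variation neighborhood of $\pi$.

### 2.3 Previous Work

Chickering (1995) and Andersson, Madigan and Perlman (1997) show that Markov equivalent DAGs are connected by covered reversals. Analogous results are known for special restrictions. Rothenhäusler, Ernest and Bühlmann (2018) treat partially linear additive models with normal errors. Lodhia, Hütter, Uhler and Zwiernik (2023) treat Gaussian models with non-negative coefficients, and their answer is an instance of the case $k=1$ of Theorem 7.

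A large literature shows that structure can be identified from particular functional forms. Examples are linear models with non-normal errors (Shimizu et al., 2006), additive-noise models (Hoyer et al., 2009), Poisson models (Park and Raskutti, 2015), and conditional exponential families (Bodik and Chavez-Demoulin, 2023). Peters et al. (2011, 2014) pass from two variables to many, assuming that two-variable identifiability holds under suitable conditioning. Several of these results are nonparametric or hold at every parameter value, so ours do not imply them. Ours apply to families of any form, including those in which the direction between two variables cannot be identified.

Geiger and Heckerman (2002) take the equivalence of all complete DAGs as an axiom. They note that logistic regression violates it, and that they know of no distributions besides the multinomial and the Gaussian that satisfy all of their assumptions. A related notion is that of a *cut*, a statistic whose marginal and conditional distributions vary freely of each other. Cuts have been studied within natural exponential families by Bar-Lev et al. (1994) and by Barndorff-Nielsen and Koudou (1995). We do not assume an exponential family. The use of zero sets to obtain almost-everywhere statements, as in Theorem 6, is a standard idea; see, for example, Meek (1995).

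## 3. Transforming Between Equivalent Structures

In this section, the families may depend in any way on the variable and its parents. The first result needs no parameters and no smoothness.

**Theorem 5** *For any specification, $\mathcal G\equiv\mathcal G'$ if and only if $\mathcal G$ can be transformed into $\mathcal G'$ by reversing one edge at a time, with no edge reversed twice, so that every graph in the sequence is a DAG equivalent to $\mathcal G$. If the two DAGs are also Markov equivalent, every reversal can be taken to be covered. Whether a reversal preserves the model depends only on the endpoints of the edge and their parent sets. For an analytic specification, the same statements hold for $\simeq$.*

Reversals that are not covered can be necessary. Take three variables on $(0,1)$. For each variable $x$, assign to the other two variables $z$ a pair of orthogonal, non-zero, continuous functions $e_{xz}(x)$ that have integral zero and are bounded by one. Let $F(x|\Pi)$ consist of the products $\prod_{z\in\Pi}\bigl(1+\theta_{xz}e_{xz}(x)e_{zx}(z)\bigr)$ with $|\theta_{xz}|<1$. Then all DAGs with the same adjacencies are equivalent.

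Two different models could still share so many distributions that data would often fail to separate them. The next result rules this out.

**Theorem 6** *Let the specification be analytic, and let $\mathcal G$ be any DAG.*

1. *For almost every $\theta$ in some neighborhood of $\theta_0$, each DAG $\mathcal G'$ with $p_\theta\in M(\mathcal G')$ satisfies $\mathcal G'\simeq\mathcal G$ or $d(\mathcal G')>d(\mathcal G)$.*
2. *If the specification is closed, this holds for almost every $\theta\in\Theta_{\mathcal G}$, and the relations $\simeq$ and $\equiv$ are the same.*

Closedness cannot be omitted from the second part. For Gaussian regressions with slopes confined to $(-1,1)$, the DAGs $x\to y$ and $y\to x$ are locally equivalent but not equivalent.

## 4. Equivalence Classes for a Shared Family

In this section, we list all of the equivalence relations that a homogeneous specification can produce.

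**Theorem 7** *Every homogeneous specification has a* threshold *$k\in\{0,1,2,\ldots,\infty\}$ such that $\mathcal G\equiv\mathcal G'$ if and only if (1) the two DAGs are Markov equivalent, and (2) every node that has more than $k$ parents in either DAG has the same parents in both. For an analytic homogeneous specification, $\simeq$ is described in the same way by a* local threshold *$k^*\ge k$.*

When $k=\infty$, we recover Theorem 1. When $k=0$, each class contains a single DAG. This happens as soon as one distribution in the model of $x\to y$ is missing from the model of $y\to x$.

To describe the case $k=1$, call a node *simple* if it and all of its ancestors have at most one parent. The simple nodes induce a forest, whose components we call the *root trees*. The only reversals that preserve the model move the root of such a tree to an adjacent node of the tree. A member of the class is therefore specified by choosing a root in each root tree, and the size of the class is the product of the sizes of these trees.

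For every $k$, the class of $\mathcal G$ can be represented by a partially directed graph. Direct the edges that lie in v-structures or point into nodes with more than $k$ parents, and leave the others undirected. The class is the set of consistent extensions of this graph, that is, its acyclic orientations with no new v-structure. Indeed, a covered reversal exchanges the in-degrees of its endpoints, so $\sum_x\max(|\Pi_x|-k,0)$ is constant on a Markov equivalence class. An extension can therefore neither enlarge a parent set with more than $k$ members nor create a new one.

## 5. Identifying the Structure

In this section, we show that a threshold above one is exceptional.

**Definition 8** *A homogeneous analytic specification is* regular *if:*

- *(R1) For any two states $z\ne z'$, some $f\in F_1$ has $f(\cdot|z)\ne f(\cdot|z')$.*
- *(R2) For each state $z$, the model $f_\theta(x|z)f_\eta(y|z,x)$ for the pair $(x,y)$, with $f_\theta\in F_1$ and $f_\eta\in F_2$, has finite Fisher information that is continuous in $(\theta,\eta)$.*

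For real-valued variables, we say that $F_j$ is *Gaussian* if there is a single continuous, strictly increasing function $g$ such that, under every member of $F_j$, the variable $g(x)$ is normal with a mean affine in $g(z_1),\ldots,g(z_j)$ and a variance that does not depend on the parents.

**Theorem 9** *Suppose that a regular specification has local threshold $k^*\ge2$. If the state space is countable, then it is finite. If the state space is an interval, then $F_j$ is Gaussian for every finite $j\le k^*$.*

Theorems 6, 7 and 9 combine to give the identifiability result.

**Corollary 10** *Let the specification be regular and closed, and let $j\ge2$. Suppose that the state space is countably infinite, or that it is an interval and $F_j$ is not Gaussian. Then for every DAG $\mathcal G$ and almost every $\theta\in\Theta_{\mathcal G}$, any DAG that represents $p_\theta$ with at most $d(\mathcal G)$ parameters is Markov equivalent to $\mathcal G$, and retains every parent set of $\mathcal G$ that has $j$ or more members. For $j=2$, it differs from $\mathcal G$ only in the roots of the root trees. Without closedness, the same holds for almost every $\theta$ near $\theta_0$.*

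Table 1 shows that every threshold occurs, and that the ambiguity in the roots cannot be removed.

| Local distributions | $k$ | Reason |
|---|---|---|
| Unrestricted tables; linear regression with normal errors | $\infty$ | Classical |
| Linear regression with normal errors, plus terms for the products of $j+1$ distinct parents ($j\ge1$) | $j$ | $F_j$ contains exactly the linear regressions; $F_{j+1}$ is not Gaussian |
| Binary logistic regression | 1 | $F_1$ is unrestricted; Geiger and Heckerman (2002) give $k<2$ |
| $1+(2x-1)\sum_i\theta_i(2z_i-1)$ on $(0,1)$, with $\sum_i\lvert\theta_i\rvert<1$ | 1 | The two-variable model is symmetric; its density ratios are bounded, so $F_1$ is not Gaussian |
| Quadratic regression with normal errors | 0 | The marginal of a child can be skewed |
| Log-linear Poisson regression | 0 | The marginal of a child can be overdispersed |

Table 1: Thresholds of some homogeneous specifications.

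The proof of Theorem 9 has three stages. First, we compare the scores in the two factorizations of a triangle and find that $F_1$ must be an exponential family. Second, composing two members of $F_1$ yields an identity for the cumulants of its sufficient statistic. Third, we show that this identity splits the statistic into a normal part and a part with finitely many values.

## 6. Discussion

We have described the equivalence classes of Bayesian-network structures when the local distributions are restricted. The description has a direct consequence for search. Suppose that a scoring criterion is consistent, in the sense that with enough data it prefers a model that contains the generating distribution to one that does not. Such a criterion can be constant on Markov equivalence classes only if $k=\infty$. For real-valued variables with a regular family that is not Gaussian for two parents, the appropriate search states are instead individual DAGs, or DAGs whose root trees are left undirected.

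Several questions remain. Theorems 5 and 7 apply to nested families of mixtures and neural networks, but Theorems 6 and 9 do not, because the parameters of such families are not identifiable. Theorem 9 assumes a shared family, and it would be interesting to classify the reversible edges between variables of different types. Finally, our results compare structures under one specification and say nothing about how much data is needed to separate them.

## Appendix A. Detailed Proofs

Section A.1 contains four preliminary lemmas. Sections A.2 through A.5 prove Theorems 5, 6, 7 and 9 in turn. We repeatedly use the fact that continuous functions that agree almost everywhere agree everywhere.

### A.1 Preliminary Results

**Lemma 11** *For an analytic specification, $\theta\mapsto p_\theta$ is a homeomorphism from $\Theta_{\mathcal G}$ onto $M(\mathcal G)$ in total variation, and the scores of $p_\theta$ are linearly independent. If the specification is closed, $M(\mathcal G)$ contains every positive density in its closure.*

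**Proof:** Continuity follows from Scheffé's lemma. Suppose that $p_{\theta_m}$ converges to a positive density $p$. All marginals then converge in $L^1$, so every subsequence has a further subsequence along which each local factor converges almost everywhere to $p(x|\Pi_x)$. Condition (A2) now gives continuity of the inverse, and closedness gives the last claim.

Suppose that a non-trivial combination of scores vanishes. Let $x$ be the last node, in a topological sort, that has a non-zero coefficient. The terms belonging to $x$ then sum to a function that does not depend on $x$, contradicting (A1). □

**Lemma 12** *For an analytic specification, let $O=\{\theta\in\Theta_{\mathcal G}:p_\theta\in M(\mathcal G')\}$. Every $\theta_1\in O$ is the center of a ball $B$ such that either $O\cap B$ has measure zero or $B\subseteq O$. In the second case, the parameter of $p_\theta$ in $\mathcal G'$ is analytic on $B$, and $d(\mathcal G)\le d(\mathcal G')$. If, in addition, the dimensions are equal, the two models coincide near $p_{\theta_1}$.*

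**Proof:** Write $p'_\eta$ for the densities of $\mathcal G'$, and let $p'_{\eta_1}=p_{\theta_1}$. The scores are independent, so there are $d(\mathcal G')$ points at which the values of $p'_\eta$ form analytic coordinates for $\eta$ near $\eta_1$. For $\theta$ near $\theta_1$, let $h(\theta)$ be the parameter near $\eta_1$ whose density agrees with $p_\theta$ at those points. The map $h$ is analytic.

By Lemma 11, on a small enough ball $B$ we have $\theta\in O$ if and only if $p_\theta=p'_{h(\theta)}$ at every point. Thus $O\cap B$ is the common zero set of a collection of analytic functions, and it is either null or all of $B$. In the second case, the independence of the scores of $p_\theta$ makes the derivative of $h$ injective. The remaining claims follow from the inverse function theorem and Lemma 11. □

Applying Lemma 12 to a DAG and a supergraph shows that the inclusions in (N1) are analytic in the parameters. In particular, a score of the smaller family is a linear combination of scores of the larger one.

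In what follows, $\sim$ stands for either $\equiv$ or $\simeq$.

**Lemma 13 (Restriction)** *If $\mathcal G\sim\mathcal G'$, then $\mathcal G[A]\sim\mathcal G'[A]$ for every set of nodes $A$.*

**Proof:** Given a density $p$ on $A$, let $\tilde p$ be its product with $\pi$ on the other variables. If $p\in M(\mathcal G[A])$, then $\tilde p\in M(\mathcal G)$ by (N1). Conversely, if $\tilde p\in M(\mathcal G)$, its local factors are its conditional densities. For nodes in $A$ these do not depend on parents outside $A$, so $p\in M(\mathcal G[A])$ by (N1). The same holds for $\mathcal G'$, and the map $p\mapsto\tilde p$ preserves distances. □

**Lemma 14 (Locality)** *Whether $\mathcal G\sim\mathcal G'$ depends only on which nodes have different parents in the two DAGs, and on the two parent sets of each of these nodes.*

**Proof:** Let $W$ be the set of these nodes. If a density lies in both models, the factor of a node outside $W$ is the same conditional density in both factorizations, and it can be cancelled. Hence $\mathcal G\equiv\mathcal G'$ if and only if the two DAGs yield the same set of products $\prod_{x\in W}f_x$.

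By Lemma 11, a density in a model is near $\pi$ exactly when its parameter is near $\theta_0$. Hence $\mathcal G\simeq\mathcal G'$ if and only if every such product for one DAG, with parameters near enough to those of $\pi$, is such a product for the other. Neither condition involves the rest of the graphs. □

### A.2 Edge Reversals

**Proof of Theorem 5:** The "if" part follows by transitivity, and the statement about a single reversal is a case of Lemma 14.

Suppose that $\mathcal G\sim\mathcal G'$. By (N2), the model of a single edge contains a dependent distribution. In the analytic case it contains such distributions arbitrarily near $\pi$, because the independent ones form a proper analytic subset. Restricting to pairs of nodes therefore shows that $\mathcal G$ and $\mathcal G'$ have the same adjacencies.

We use induction on the number of nodes. Let $v$ be a sink of $\mathcal G$. By Lemma 13 and the induction hypothesis, a sequence of the required kind transforms $\mathcal G-v$ into $\mathcal G'-v$. Attach $v$ as a sink to each graph in this sequence. By Lemma 14, each step still preserves $\sim$. We arrive at a DAG $\mathcal H\sim\mathcal G'$ in which every edge that disagrees with $\mathcal G'$ points into $v$. It suffices to show that in any such $\mathcal H\ne\mathcal G'$, one of these edges can be reversed to give a DAG $\mathcal H^*\sim\mathcal H$.

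Among the disagreeing edges, choose $w\to v$ with $w$ last in a topological sort of $\mathcal H$, and let $\mathcal H^*$ be the result of reversing it. Let $A$ consist of $v$ and its ancestors in $\mathcal H$.

We claim that $v$ is the only child of $w$ in $\mathcal H[A]$. Otherwise there is a directed path, avoiding $v$, from $w$ to another parent $t$ of $v$. By the choice of $w$, the edge $t\to v$ belongs to $\mathcal G'$. So do the path and the edge $v\to w$, and $\mathcal G'$ has a cycle. This proves the claim.

It follows that $\mathcal H^*$ is acyclic, and that $w$ is a sink with the same parents in $\mathcal H^*[A]$ and in $\mathcal G'[A]$. By Lemma 13,
$$\mathcal H^*[A\setminus w]=\mathcal H[A\setminus w]\sim\mathcal G'[A\setminus w].$$
Lemma 14 gives $\mathcal H^*[A]\sim\mathcal G'[A]$, and Lemma 13 gives $\mathcal G'[A]\sim\mathcal H[A]$. The set $A$ contains all parents of $v$ and $w$, so a second use of Lemma 14 gives $\mathcal H^*\sim\mathcal H$.

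Finally, Markov equivalence satisfies Lemmas 13 and 14, because it is the relation $\equiv$ for binary tables. The relation "$\sim$ and Markov equivalent" therefore satisfies them too. Applying the argument to this relation gives reversals that are covered, by Lemma 2. □

### A.3 Overlapping Models

**Proof of Theorem 6:** There are finitely many DAGs $\mathcal G'$ on the nodes of $\mathcal G$, so we may consider them one at a time. Part 1 is Lemma 12 with $\theta_1=\theta_0$.

For part 2, the set $O$ is closed by Lemma 11. At a limit point of the interior of $O$, the first alternative of Lemma 12 is impossible. The interior is therefore both open and closed. Because $\Theta_{\mathcal G}$ is connected, either $O=\Theta_{\mathcal G}$ or the interior is empty. If it is empty, $O$ is covered by countably many balls in each of which it has measure zero. Thus either $M(\mathcal G)\subseteq M(\mathcal G')$ or $O$ is null.

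Using this dichotomy in both directions shows that $\simeq$ implies $\equiv$. If $M(\mathcal G)\subseteq M(\mathcal G')$, then Lemma 12 at $\theta_0$ shows that $d(\mathcal G')>d(\mathcal G)$ or $\mathcal G'\simeq\mathcal G$. □

### A.4 The Threshold

Say that a covered edge has *level* $j$ if its head has $j$ parents. By Lemma 14 and homogeneity, whether reversing it preserves $\sim$ depends only on $j$. If reversals of level $j\ge2$ preserve $\sim$, then so do those of level $j-1$, by Lemma 13 with one common parent deleted. Let $k$ be the supremum of the levels that preserve $\sim$, or zero if there are none. Because $\equiv$ implies $\simeq$, the value for $\simeq$ is at least the value for $\equiv$.

A reversal of level at most $k$ changes only the parent sets of its endpoints, and these have at most $k$ members both before and after.

**Proof of Theorem 7 (only if):** Let $\mathcal G\sim\mathcal G'$. We saw in Section A.2 that the adjacencies agree. Suppose that $a\to b\leftarrow c$ is a v-structure in one DAG but not in the other, and restrict both DAGs to these three nodes. Some edge is oriented differently, and restricting to it shows that $k\ge1$. A chain can then be turned into the fork $a\leftarrow b\to c$ by a reversal of level one, so the v-structure is related by $\sim$ to the fork.

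In the fork, give $a$ and $c$ the same density from $F_1\setminus F_0$. In the analytic case, choose the joint density near $\pi$. For a suitable bounded function $\phi$,
$$\mathrm{Cov}(\phi(a),\phi(c))=\mathrm{Var}\bigl(E[\phi(a)\mid b]\bigr)>0.$$
But $a$ and $c$ are independent under the v-structure. This contradiction and Theorem 1 prove (1).

By Theorem 5, the two DAGs are connected by covered reversals that preserve $\sim$. These have level at most $k$, which proves (2).

**(if):** By Theorem 5 for binary tables, $\mathcal G$ can be transformed into $\mathcal G'$ by covered reversals with no edge reversed twice. Suppose that $x\to y$ is the first of them to have level above $k$. At that point $y$ has more than $k$ parents, so no earlier reversal has involved $y$. Hence $y$ has these parents in $\mathcal G$, and by (2) it has them in $\mathcal G'$. The edge would have to be reversed a second time, which is a contradiction. All of the reversals therefore preserve $\sim$. □

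### A.5 Thresholds Above One

Throughout this section, the specification is regular and $k^*\ge2$. We now write $\pi$ for the fixed member of $F_0$, and we take densities and integrals with respect to $\pi$. Thus $\pi$ itself is the constant function $1$, which belongs to every $F_j$. A density is *near* $1$ if its parameter is sufficiently near that of $1$.

Let $S_j(f)$ be the span of the scores of $F_j$ at $f$, and let $S_j=S_j(1)$. For conditional densities $q(x|z)$ and $K(y|z,x)$, write
$$qK(y|z)=\int q(x|z)K(y|z,x)\,\pi(dx).$$

#### A.5.1 Comparing Two Factorizations

We use one result from statistics (van der Vaart, 1998, Lemma 7.6). Suppose that $\sqrt{p_\theta}$ is continuously differentiable in $\theta$ at each point, and that the Fisher information is finite and continuous. Then $\theta\mapsto\sqrt{p_\theta}$ is differentiable as a map into $L^2$, and its derivative is $\frac12\sqrt{p_\theta}$ times the score.

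Let $p_\epsilon$ be a smooth curve in such a model, with score $h$ at $\epsilon=0$, and let $\phi$ be a function for which $\int\phi^2p_\epsilon$ is bounded. Then
$$\frac{d}{d\epsilon}\Big|_{\epsilon=0}\int\phi\,p_\epsilon=\int\phi\,h\,p_0.\tag{1}$$
To see this, write the difference quotient as the inner product of $(\sqrt{p_\epsilon}-\sqrt{p_0})/\epsilon$ and $\phi(\sqrt{p_\epsilon}+\sqrt{p_0})$. The first factor converges in $L^2$. The second is bounded in $L^2$ and converges pointwise, and hence weakly.

**Lemma 15** *Let $1\le j\le k^*$. For $q\in F_{j-1}$ and $K\in F_j$ near $1$, there are $r\in F_{j-1}$ and $L\in F_j$ near $1$, depending analytically on $(q,K)$, such that at every point*
$$q(x|z)K(y|z,x)=r(y|z)L(x|z,y).\tag{2}$$
*Here $r=qK$, and*
$$T:=S_{j-1}(q)\oplus S_j(K)=S_{j-1}(r)\oplus S_j(L).$$
*If $j\le2$, then for each $z$ the members of $T$ are square integrable under (2). Those of $S_j(K)$ have mean zero given $(z,x)$, and those of $S_j(L)$ have mean zero given $(z,y)$. Consequently, when $(q,K)$ moves with score $s\in T$, the density $r$ moves with score $E[s\mid z,y]$.*

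**Proof:** Apply Lemma 12 to two DAGs that differ by a covered reversal of level $j$, with the common parents distributed according to $\pi$. This gives Equation 2, and integrating over $x$ gives $r=qK$. The same argument applies in the opposite direction, so the map $(q,K)\mapsto(r,L)$ is a local diffeomorphism. Differentiating the logarithm of Equation 2 gives the two expressions for $T$.

Square integrability is (R2). Varying $K$ leaves the distribution of $x$ unchanged, so Equation 1 shows that $S_j(K)$ is orthogonal to every bounded function of $x$. The argument for $L$ is the same. □

In particular, near $1$ the family $F_1$ is closed under composition and under reversal by Bayes' rule. Let $\mathcal N$ be the space of all functions of $z$ alone. By (A1), the sum $S_1+\mathcal N$ is direct.

**Lemma 16** *Let $q,K\in F_1$ and $m\in F_0$ be near $1$, and suppose that $mK=1$. Then $\log qK\in S_1+\mathcal N$.*

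**Proof:** Regard $K(y|x)$ as a member of $F_2$. We first show that $S_1(qK)+\mathcal N$ does not depend on $q$.

Let $T$, $r$ and $L$ be as in Lemma 15 for the pair $(q,K)$. Choose finitely many values of $z$ such that no non-zero member of $T$ vanishes identically at all of them. Give $T$ the inner product $\sum_zE[ss'\mid z]$, summed over those values. Both decompositions of $T$ are orthogonal.

For $s\in S_1(r)$, let $\Delta s$ be its component in $S_2(K)$. Now let $q'$ be another density near $1$, and let $s'\in S_1(q'K)$. By Lemma 15 for $(q',K)$, the function $s'$ differs from some $e'\in S_2(K)$ by a function of $(z,x)$. Let $\Delta s$ be the orthogonal projection of $e'$ onto $\Delta S_1(r)$, and put $e=e'-\Delta s$. Then
$$e=\alpha(z,y)-\beta(z,x),\qquad\text{where }\alpha=s'-s.$$

The function $e$ lies in $S_2(K)$, so it is orthogonal to $S_1(q)$. It is also orthogonal to $\Delta S_1(r)$, and hence to $S_1(r)$. It therefore lies in $S_2(L)$ as well. Thus $e$ has mean zero both given $(z,x)$ and given $(z,y)$, and for every $z$,
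$$E\bigl[(\alpha-\beta)(\arctan\alpha-\arctan\beta)\mid z\bigr]=0.$$
The integrand is positive wherever $\alpha\ne\beta$, so $e=0$. Then $\alpha$ does not depend on $y$, which means that $s'\in S_1(qK)+\mathcal N$. Exchanging $q$ and $q'$ proves the claim.

Join $m$ to $q$ by a segment $q_t$ in the parameter space of $F_1$. By the claim, $\frac{d}{dt}\log q_tK$ lies in $S_1(mK)+\mathcal N=S_1+\mathcal N$ for every $t$. Subtracting the value at a fixed $y$ puts these derivatives in a fixed finite-dimensional space. We may therefore integrate over $t$, and the lemma follows. □

#### A.5.2 The One-Parent Family Is Exponential

Let $H$ be the set of $h(z,x)\in S_1$ that have mean zero given $x$ under $\pi\times\pi$. Lemma 15 with $j=1$ and $q=K=1$ shows that $S_1=S_0\oplus H$. It also shows that $H$ consists of the members of $T$ that have mean zero given either variable, so $H$ is closed under transposition. We regard its members as Hilbert–Schmidt operators on $L^2(\pi)$ and compose them as we compose densities.

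Call $K\in F_1$ *stationary* if $1K=1$. The derivative at $1$ of the map $K\mapsto1K$ is the projection of $S_1$ onto $S_0$. By the implicit function theorem, every $h\in H$ is therefore the score at $\epsilon=0$ of an analytic curve $K_\epsilon$ of stationary densities with $K_0=1$.

Let $h'\in H$. Lemma 15 with $j=2$ and $q=1$ gives $h'K_\epsilon\in S_1$, and integrating over $z$ shows that $h'K_\epsilon\in H$. Moreover,
$$h'K_\epsilon/\epsilon\;\to\;h'h\quad\text{as }\epsilon\to0.\tag{3}$$
To verify this, integrate against $a(z)b(y)$, with $a$ and $b$ bounded, and apply Equation 1 to $\phi(x,y)=b(y)\int a(z)h'(z,x)\pi(dz)$. The second moment of $\phi$ is bounded because $x$ has distribution $\pi$. These test functions separate the points of $L^2$, and $H$ is finite-dimensional. Hence $h'h\in H$, and the convergence holds in $H$.

**Lemma 17** *There is an injective continuous map $u$ from the state space to some $\mathbb R^d$, with mean zero and identity covariance under $\pi$, such that every member of $H$ has the form $u(z)^\top Cu(x)$, and $P(z,x)=u(z)\cdot u(x)$ belongs to $H$. If the state space is an interval, $u$ is continuously differentiable.*

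**Proof:** We have shown that $H$ is a finite-dimensional algebra of compact operators that is closed under adjoints. For a basis $h_i$ of $H$, the operator $Q=\sum_ih_ih_i^*$ lies in $H$, and so it satisfies a polynomial equation. Being compact and self-adjoint, it has finite rank. Its range contains the range of every member of $H$. The orthogonal projection $P$ onto this range is a polynomial in $Q$ with no constant term, so $P\in H$.

Let $u$ be an orthonormal basis of the range. The range is spanned by sections of $P$, so by (A1) the basis has a version with the stated smoothness. It remains to prove injectivity.

Take $K\in F_1$ near $1$. Let $m=1K$ and $R(z'|y)=K(y|z')/m(y)$. Then $R\in F_1$ and $mR=1$, so Lemma 16 gives
$$\int\frac{K(y|z)K(y|z')}{m(y)}\,\pi(dy)=KR(z'|z)=\exp\bigl(a(z)+b(z')+u(z)^\top Cu(z')\bigr).$$
The right side integrates to one over $z'$, so $a(z)$ depends only on $u(z)$. The left side is the inner product of $K(\cdot|z)/\sqrt m$ and $K(\cdot|z')/\sqrt m$. If $u(z_1)=u(z_2)$, the difference of the vectors for $z_1$ and $z_2$ is thus orthogonal to both of them, and $K(\cdot|z_1)=K(\cdot|z_2)$. By analyticity, this equality extends to every $K\in F_1$, and (R1) gives $z_1=z_2$. □

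**Lemma 18** *Every $f\in F_1$ near $1$ satisfies $\log f\in S_1+\mathcal N$. The map from $f$ to the $S_1$-component of $\log f$ is an analytic diffeomorphism onto a neighborhood of zero in $S_1$.*

**Proof:** Let $K_\epsilon$ be a stationary curve with score $P$. Its transpose $K_\epsilon^*$ is another. At each point, $\log K_\epsilon K_\delta^*$ is analytic in $(\epsilon,\delta)$ and vanishes on both axes. By Lemma 15 and Equation 3, its mixed derivative at the origin is $PP=P$.

Put $K=K_\epsilon K_\epsilon^*$. This density is stationary and symmetric, so by Lemma 16,
$$\log K(y|x)=a(x)+a(y)+u(x)^\top Cu(y)$$
with $C$ symmetric. The matrix $C$ is a linear function of finitely many values of $\log K$, and so $C=\epsilon^2(I+o(1))$. Fix a small $\epsilon\ne0$ for which $C$ is positive definite, and let $v=C^{1/2}u$. For a suitable positive function $\alpha$,
$$K(y|x)=\alpha(x)\alpha(y)\int_{\mathbb R^d}e^{-|v(x)-w|^2}e^{-|v(y)-w|^2}\,dw.$$

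Suppose that $s\in L^2(\pi)$ and $sK=0$. Stationarity gives $\iint|s(x)s(y)|K<\infty$, so Fubini's theorem yields
$$0=\iint s(x)s(y)K=\int_{\mathbb R^d}\Bigl(\int s\,\alpha\,e^{-|v-w|^2}d\pi\Bigr)^2dw,$$
and the inner integral converges absolutely for almost every $w$. The uniqueness of Laplace transforms and the injectivity of $v$ imply that $s=0$.

The derivative at $1$ of the map $q\mapsto qK$ on $F_1$ is $s\mapsto sK$. Applying the last paragraph to each section $s(z,\cdot)$ shows that this derivative is injective. Hence every $f$ near $1$ has the form $qK$, and Lemma 16 gives the first claim. The $S_1$-component is a linear function of finitely many values of $\log f$, and its derivative at $1$ sends each parameter direction to the corresponding score. The second claim follows from the inverse function theorem. □

Let $\psi(\lambda)=\log\int e^{\lambda\cdot u}d\pi$. By Lemma 18, for small $t$ the family $F_1$ contains
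$$L_t(x|y)=\exp\bigl(t\,u(y)\cdot u(x)-\psi(tu(y))\bigr).$$
The values of $u$ span $\mathbb R^d$, so $\psi$ is finite near the origin. Let $\kappa_n$ be the $n$th cumulant tensor of $u$. We write $\kappa(v^a,y^b)$ for the value of $\kappa_{a+b}$ on $a$ copies of $v$ and $b$ copies of $y$. Let $Z$ be the support of the distribution of $u$, which is the closure of its range.

**Lemma 19** *For all $a,b\ge1$ and all $y,y'\in Z$, the polynomial $v\mapsto\kappa(v^a,y^b)-\kappa(v^a,y'^b)$ agrees on $Z$ with an affine function.*

**Proof:** Let $t$ and $t'$ be small. Put $m=1L_t$ and $R(y|x)=L_t(x|y)/m(x)$. By Lemma 18, $F_1$ contains a density $q(x|z)$ near $1$ that is proportional to $m(x)e^{t'u(z)\cdot u(x)}$. The composition $qR$ lies in $F_1$ near $1$, and up to a function of $z$ its logarithm is $\psi(t'u(z)+tu(y))-\psi(tu(y))$. A second use of Lemma 18 gives
$$\psi(t'u(z)+tu(y))=u(z)^\top C(t',t)\,u(y)+(\text{a function of }z)+(\text{a function of }y).$$

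Take differences in both $z$ and $y$ to remove the last two terms. Finitely many of the resulting identities determine $C(t',t)$, which is therefore analytic near the origin. Comparing coefficients of $t'^at^b$ shows that the double differences of $\kappa(v^a,y^b)$ are those of a bilinear form, for $v$ and $y$ in the range of $u$. By continuity, the same holds on $Z$. □

#### A.5.3 A Characterization of the Normal Distribution

**Lemma 20** *Let $u$ be a random vector in $\mathbb R^d$ with mean zero, identity covariance, and a moment generating function that is finite near the origin. Suppose that its cumulants and its support $Z$ satisfy the conclusion of Lemma 19. Then, after an orthogonal change of coordinates, $u=(Y,D)$, where $Y$ is standard normal, $D$ takes finitely many values, and the two are independent. Either part may be absent.*

**Proof:** A *form* is a homogeneous polynomial with complex coefficients. Call a form *affine on $Z$* if it agrees there with an affine function. Call $w\in\mathbb C^d\setminus\{0\}$ *null* if every form of degree at least two that is affine on $Z$ vanishes at $w$.

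The differences of points of $Z$ span $\mathbb R^d$. The hypothesis with $b=1$ therefore shows that $v\mapsto\kappa(v^a,e)$ is affine on $Z$ for every vector $e$. Hence for null $w$,
$$\kappa(w^a,\cdot)=0\qquad(a\ge2).\tag{4}$$
For $a\ge2$, the hypothesis also shows that $\kappa(w^a,y^b)$ is constant in $y\in Z$. For $a=1$, we have just seen that it is affine. Thus
$$y\mapsto\kappa(w^a,y^b)\text{ is affine on }Z\qquad(a,b\ge1).\tag{5}$$

*Case 1: $Z$ is bounded.* Suppose that $w$ is null. Its conjugate $\bar w$ is null as well, and Equations 4 and 5 give $\kappa(w^a,\bar w^b)=0$ whenever $a+b\ge3$. The real and imaginary parts of $w\cdot u$ are then jointly normal. They are bounded and not both constant, which is impossible. So there is no null vector.

By Hilbert's Nullstellensatz, the forms of degree at least two that are affine on $Z$ then generate an ideal that contains all forms of sufficiently high degree. Each form of high degree consequently agrees on $Z$ with a polynomial of lower degree. The polynomial functions on $Z$ thus form a finite-dimensional space, and $Z$ is finite.

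*Case 2: $Z$ is unbounded.* Let $w$ be a limit of vectors $v/|v|$ with $v\in Z$ and $|v|\to\infty$. This real unit vector is null. Put $W=w\cdot u$ and $V=u-Ww$. By Equation 4, $W$ is standard normal. We show that it is independent of $V$.

For real $t$, let $E_t$ denote expectation after reweighting by $e^{tW-t^2/2}$, and let $\kappa_b^t$ be the cumulants of $u$ under $E_t$. They are analytic in $t$ on the whole line, and
$$\frac{d}{dt}\kappa_b^t=\kappa_{b+1}^t(w,\cdot,\ldots,\cdot).\tag{6}$$
Equation 4 gives $E_tu=tw$, and hence $E_tV=0$. For $b\ge2$, put $\Delta_t=\kappa_b^t-\kappa_b$. By Equation 5, each Taylor coefficient in $t$ of the form $\Delta_t(y)$ is affine on $Z$. So $\Delta_t(y)$ is affine on $Z$ for every $t$.

We prove by induction on $b\ge2$ that $\Delta_t=0$. Equation 6 for order $b-1$ shows that $\Delta_t(w,\cdot,\ldots,\cdot)=0$. The cumulants of $V$ of order below $b$ do not depend on $t$, so
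$$\Delta_t=E_tV^{\otimes b}-E_0V^{\otimes b}.$$
Because $\Delta_t$ is affine on $Z$, there are $c_t$, $\ell_t$ and $\lambda_t$ such that, almost surely,
$$\Delta_t(V)=c_t+\ell_t\cdot V+\lambda_tW.\tag{7}$$
Applying $E_{t'}-E_0$ to both sides gives $\langle\Delta_t,\Delta_{t'}\rangle=\lambda_tt'$. Thus $\Delta_{t'}-t'\Delta_1$ is orthogonal to every $\Delta_t$, and hence to itself. We conclude that $\Delta_t=t\Delta_1$ and $\|\Delta_1\|^2=\lambda_1$.

If $b=2$, the covariance matrix $I+t\Delta_1$ is positive semidefinite for every real $t$, which forces $\Delta_1=0$. If $b\ge3$, then $E_t|V|^2$ is constant, so $V$ remains bounded in probability as $t\to\infty$. Meanwhile, $W$ is normal with mean $t$ and variance one. Equation 7 for $\Delta_1$ holds almost surely under every $E_t$, so $\lambda_1=0$, and again $\Delta_1=0$.

The moments of $V$ determine its distribution, which is therefore the same under every $E_t$. It follows that $V$ and $W$ are independent. Then $Z$ is the product of the line $\mathbb Rw$ and the support of $V$, so $V$ satisfies the hypotheses of the lemma in dimension $d-1$. Induction on $d$ completes the proof. □

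#### A.5.4 Proof of Theorem 9

**Proof:** By Lemmas 19 and 20, the map of Lemma 17 can be written as $u=(Y,D)$. If the state space is countable, $Y$ is absent. Because $u$ is injective, the state space is finite.

Now suppose that the state space is an interval. The continuous map $D$ is constant, and it is absent because $u$ has identity covariance. A continuously differentiable curve has Lebesgue measure zero in $\mathbb R^d$ when $d\ge2$, so $d=1$. After a change of sign, $g=u$ is an increasing homeomorphism onto $\mathbb R$. We use $g$ as the coordinate of every variable. Then $\pi$ is standard normal, $H$ is spanned by $zx$, and $L_t(\cdot|z)$ is the distribution $N(tz,1)$.

It suffices to show, for each $j\le k^*$, that $\log f$ is a polynomial of degree at most two for all $f\in F_j$ near $1$. Membership in this finite-dimensional space is expressed by linear relations among values of $\log f$, so by analyticity it extends to all of $F_j$. A conditional density of this form is a linear regression with normal errors.

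*The case $j=1$.* By Lemma 18, we need only show that every $b\in S_0$ is a polynomial of degree at most two. Take $q=K=L_t$ with $t\ne0$ small. Lemma 18 shows that $S_1(f)+\mathcal N=S_1+\mathcal N$ for all $f$ near $1$. Hence, by Lemma 15,
$$E[b(x)\mid z,y]\in S_1+\mathcal N.$$
Given $(z,y)$, the variable $x$ is normal with mean $t(z+y)/(1+t^2)$ and constant variance. The left side is therefore $B(z+y)$, where $B$ is a rescaled Gaussian smoothing of $b$. The members of the right side have the form $czy+a(z)+b'(y)$, so $B''$ is constant. Gaussian smoothing is injective and maps the polynomials of degree at most two onto themselves, so $b$ is such a polynomial.

*The step from $j-1$ to $j$.* Let $K(y|z,x)\in F_j$ be near $1$, with $z=(z_1,\ldots,z_{j-1})$. Let $q_t\in F_{j-1}$ be the density under which $x$ is $N(tz_1,1)$. By Lemma 15 and the induction hypothesis, for small $t$ the distribution $q_tK(\cdot|z)$ is normal with mean $c(t)+\gamma(t)\cdot z$ and variance $\sigma^2(t)$, and these coefficients are analytic in $t$.

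Let $\hat K(\xi|z,x)$ be the characteristic function of $K(\cdot|z,x)$, and let $\Phi(\xi,z,\mu)$ be its average over $x\sim N(\mu,1)$. Then for every $z$,
$$\Phi(\xi,z,tz_1)=\exp\bigl(i\xi(c(t)+\gamma(t)\cdot z)-\xi^2\sigma^2(t)/2\bigr).\tag{8}$$
When $z_1=0$, the left side does not depend on $t$. Hence $c$, $\sigma^2$ and $\gamma_2,\ldots,\gamma_{j-1}$ are constant.

Because $|\hat K|\le1$, the derivative $\partial^2\Phi/\partial\mu^2$ is bounded by an absolute constant. Differentiate Equation 8 twice in $t$ and let $z_1\to0$. The left side is $O(z_1^2)$. The right side has modulus $|\xi\gamma_1''(t)z_1|e^{-\xi^2\sigma^2/2}+O(z_1^2)$. Thus $\gamma_1''=0$, and $\gamma_1(t)=\gamma_1(0)+\rho t$ for some $\rho$.

For $z_1\ne0$, Equation 8 now determines $\Phi(\xi,z,\mu)$ for $\mu$ in an interval. By the uniqueness of Laplace transforms,
$$\hat K(\xi|z,x)=\exp\bigl(i\xi(c+\gamma(0)\cdot z+\rho x)-\xi^2(\sigma^2-\rho^2)/2\bigr).$$
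By Scheffé's lemma, $\hat K$ is continuous in $(z,x)$, so this identity holds at every point. The variance $\sigma^2-\rho^2$ is positive because $K$ is a density. Hence $K$ is a linear regression with normal errors, and the induction is complete. □
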